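# A Sharp Computational Threshold for Learning Individualized Dose Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a two-sided probability dose interval (PDI) can be learned from observational data in polynomial time. Existing guarantees concern the global minimizer of a nonconvex risk, which existing algorithms are not known to find. For unimodal dose responses and intervals of width of order $w$, we show that the answer depends on the relative error $\gamma$ of the working propensity score. Fix $\delta\in(0,1)$. If $\gamma\lesssim w^{1+\delta}$, a new algorithm recovers both endpoints in polynomial time, for any covariate distribution and any bounded kernel. If $\gamma=w^{1-\delta}$, then under a standard lattice assumption no polynomial-time algorithm finds even one dose in the interval for a nonvanishing fraction of patients. This threshold is purely computational, because polynomially many observations suffice with no knowledge of the propensity score. When the widths are not of the same order, the algorithm runs in quasi-polynomial time.

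## 1 INTRODUCTION

Many treatments work only within a narrow range of doses, and that range varies between patients. For warfarin, too little leaves a risk of clotting and too much causes bleeding. Chen, Li and Yu (2022) formalized this range as the probability dose interval: the doses at which a patient has a favorable outcome with probability at least $\alpha$. They proposed learning its endpoints directly, by minimizing an inverse probability weighted risk over a reproducing kernel Hilbert space (RKHS).

Two gaps separate their theory from a procedure with a guarantee. Their rates hold for a global minimizer, whereas their Difference-of-Convex (DC) algorithm has only a local guarantee. Moreover, their two-sided procedure starts from a dose rule that already lies inside every patient's interval. With narrow intervals and many covariates, finding such a rule is the main difficulty.

We determine when this difficulty can be overcome. The answer gives the propensity score an unexpected role. It is not needed to identify the interval, or to learn it from polynomially many observations. It is needed for computation, and the required relative accuracy equals the width of the interval, up to an arbitrarily small change in the exponent.

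## 2 PROBLEM SETUP

### 2.1 Settings and Assumptions

The data are independent copies of $(X,A,Y)$, with covariates $X$, dose $A\in[0,1]$ and outcome $Y=Y(A)$. We assume no unmeasured confounding and write $P(a|x)$ for the generalized propensity score. Given a threshold $S$ and a level $\alpha$, let
$$\varphi(a,x)=\Pr\{Y(a)>S\mid x\}-\alpha .$$
The target is $\mathcal I(x)=[f_L(x),f_U(x)]\subset[0,1]$. We use the following conditions, with $B,\Gamma\ge1$ and $w,\kappa,c_0\in(0,1]$.

**(A1)** The functions $f_L,f_U$ have norm at most $B$ in an RKHS whose kernel satisfies $K(x,x)\le1$, and $w\le f_U-f_L\le\Gamma w$.

**(A2)** With $\Delta=\min\{1,|a-f_L(x)|/w,|a-f_U(x)|/w\}$, we have $\varphi(a,x)\ge\kappa\Delta$ on $\mathcal I(x)$ and $\varphi(a,x)\le-\kappa\Delta$ outside it.

**(A3)** The function $\varphi(\cdot,x)$ is nondecreasing to the left of $\mathcal I(x)$ and nonincreasing to its right.

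**(A4)** The learner is given a working score $\hat P\ge c_0$ with $|P/\hat P-1|\le\gamma$.

Condition (A2) is a quantitative form of conditions (C3)–(C5) of Chen et al. (2022). Condition (A3) follows from unimodality, which is their motivating case for two-sided intervals. The response may have flat tails and may depend arbitrarily on $x$. The law of $X$ is unrestricted.

An algorithm **$\varepsilon$-learns** the PDI if its output satisfies
$$\Pr\Big\{\max\big(|\hat f_L(X)-f_L(X)|,\ |\hat f_U(X)-f_U(X)|\big)>\varepsilon\Big\}\le\varepsilon. \tag{1}$$
The probability is over the sample, the algorithm and a new patient. The trimmed interval $[\hat f_L(X)+\varepsilon,\hat f_U(X)-\varepsilon]$ is then a valid level-$\alpha$ PDI with probability at least $1-\varepsilon$. The excess risk of Chen et al. (2022) is
$$R(\hat f_L,\hat f_U)-R(f_L,f_U)=E_X\int_{\hat{\mathcal I}(X)\triangle\mathcal I(X)}|\varphi(a,X)|\,da, \tag{2}$$
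and (1) bounds its expectation by $3\varepsilon$.

Running time includes evaluating the learned rule. We count real arithmetic operations and evaluations of $K$ and $\hat P$, and we treat symmetric eigendecomposition as an exact polynomial-time primitive. The constants in (A1)–(A4) are known to the learner.

### 2.2 Related work

**Dose learning.** Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) learn a single dose by weighting. Chen et al. (2022) introduced the PDI, and Park, Chen and Yu (2023) proposed a doubly robust loss for learning its endpoints jointly. These guarantees concern empirical risk minimizers. For one individualized threshold, Feng, Ning and Zhao (2019) analyze an efficient algorithm under restricted strong convexity. We know of no earlier global polynomial-time guarantee, or computational lower bound, for two-sided PDIs.

**Noisy classification.** An affine PDI is an intersection of two halfspaces in $(a,x)$, observed with label noise. For general intersections of two halfspaces, Alman, Patel and Servedio (2026) obtain distribution-free time $2^{\tilde O(\sqrt d)}$ without noise. Diakonikolas, Kane and Ma (2026) handle noise under log-concave covariates. Our problem has the additional structure of a continuously distributed dose. We borrow the combination of squared-polynomial certificates and online optimization from Diakonikolas, Kontonis, Tzamos and Zarifis (2020), who learn one halfspace under regular covariate distributions.

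**Lower bounds.** We reduce from the continuous learning with errors problem of Bruna, Regev, Song and Tang (2021). Diakonikolas, Kane, Manurangsi and Ren (2022) proved lattice-based hardness for Massart halfspaces. Hiding a dependence between the propensity score and the outcome regression goes back to Robins and Ritov (1997), where the resulting obstacle is statistical.

## 3 DIRECT POLICY LEARNING FOR TWO-SIDED PDI

### 3.1 Moment Relaxation

For an interval $z=[L,U]$, write $m=(L+U)/2$ and $W=U-L$. Let $\mathcal Z$ be the set of subintervals of $[0,1]$ with $w\le W\le\Gamma w$, and let $|z-z'|$ be the larger of the two endpoint distances.

Let $\Phi(z)$ be the vector of monomials in $(m,W)$ of degree at most $k$. We identify a polynomial with its coefficients, so that $p(z)=\langle p,\Phi(z)\rangle$. Its norm $\|p\|$ is the sum of the absolute coefficients. This norm is submultiplicative and bounds $|p|$ on $\mathcal Z$.

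We learn the map $x\mapsto\Phi(\mathcal I(x))$ and read each prediction as the moments of a distribution $\nu$ over intervals. We then need either to extract the right interval from $\nu$ or to refute $\nu$.

Call $(z,\psi)$ *admissible* if $z\in\mathcal Z$ and $|\psi-\varphi|\le\gamma|\varphi|$ for some $\varphi:[0,1]\to[-1,1]$ that satisfies (A2) and (A3) for $z$. A **certificate** for $\nu$ consists of an interval $\hat z$ and polynomials $p_*$ and $(p_a)_{a\in[0,1]}$, all with $\nu$-mean zero, such that
$$p_*(z)+\int_0^1p_a(z)\psi(a)\,da\ \ge\ I\{|z-\hat z|>\varepsilon\}-\frac\varepsilon2\qquad\text{for all admissible }(z,\psi). \tag{3}$$
Its degree and size are the largest degree and norm of these polynomials. Supplement B constructs a certificate for every finitely supported $\nu$.

### 3.2 Algorithm

Suppose certificates of degree $k$ and size $G$ are available. Set
$$K_k=\sum_{j=0}^kK^j,\qquad \bar B=(k+1)(2B)^k,\qquad \bar G=\frac{2G}{c_0},\qquad \zeta=\frac{\varepsilon}{12\bar G},$$
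$$n=\Big\lceil\frac{64(k+1)\bar B^2\bar G^2}{\varepsilon^2}\Big\rceil,\qquad \eta=\frac{\bar B}{2\bar G\sqrt{(k+1)n}}.$$
Fix a grid $\mathcal Z_0\subset\mathcal Z$ such that $\Phi(\mathcal Z_0)$ is $\zeta$-dense in $\Phi(\mathcal Z)$ in Euclidean norm. Start from $F_1=0$ and repeat the following for $t=1,\dots,n$.

1. Put $y_t=F_t(X_t)$. Find a law $\nu_t$ on $\mathcal Z_0$ whose moment vector $\mu_t=E_{\nu_t}\Phi$ satisfies
$$\langle y_t-\mu_t,\Phi(z)-\mu_t\rangle\le\zeta^2\qquad\text{for all }z\in\mathcal Z_0. \tag{4}$$
2. Compute a certificate for $\nu_t$ and set
$$g_t=p_*+\frac{I(Y_t>S)-\alpha}{\hat P(A_t|X_t)}\,p_{A_t},\qquad e_t=\frac{y_t-\mu_t}{\max(\|y_t-\mu_t\|_2,\zeta)}.$$
3. Update $F_{t+1}=F_t+\eta\,(g_t-\bar Ge_t)\,K_k(X_t,\cdot)$.

Finally, draw $t$ uniformly from $\{1,\dots,n\}$. For a new patient $x$, apply Step 1 to $F_t(x)$ and recommend the interval $\hat z$ of the resulting certificate. Ties are broken by a fixed rule throughout. The correction $e_t$ adapts the constraint reduction of Cutkosky and Orabona (2018).

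## 4 THEORETICAL RESULTS

Below, $C$ denotes an absolute constant and $C_\delta$ a constant that depends only on $\delta$. Proofs are in the supplement.

### 4.1 Efficient Learning

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and assume (A1)–(A4) with $\gamma\le\kappa w^{1+\delta}/256$. For every $\varepsilon\in(0,1)$, the algorithm $\varepsilon$-learns the PDI with sample size and running time at most*
$$\Big(\frac{2B}{w}\Big)^{Ck}(\kappa c_0\varepsilon)^{-C},\qquad k\le C_\delta\min\Big\{\Gamma,\ \log(2\Gamma)\,\log\frac{2}{\kappa w}\Big\}.$$

When the widths are within a constant factor of each other, this bound is polynomial in all remaining parameters. It is quasi-polynomial in general, since one may always take $\Gamma=1/w$. The dimension enters only through $B$ and the cost of evaluating $K$ and $\hat P$. No initial dose rule or outcome model is used.

### 4.2 Computational Hardness

Let $v$ be a uniformly random unit vector in $\mathbb R^d$. A *planted* sample is a pair $(Z,y)$ with $Z\sim N(0,I_d/(2\pi))$ and
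$$y=2\sqrt d\,\langle Z,v\rangle+e\pmod 1,$$
where $e\sim N(0,\beta^2/(2\pi))$ is independent of $Z$. In a *null* sample, $y$ is uniform and independent of $Z$.

**(H)** For every constant $c>0$ and $\beta=d^{-c}$, every polynomial-time algorithm has vanishing advantage in distinguishing planted samples from null samples.

Bruna et al. (2021) showed that an efficient distinguisher would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors.

**Theorem 4.2.** *Assume (H) and fix $\delta\in(0,1)$. For all large $d$ there is a family of laws with $X\in\mathbb R^{2d}$, indexed by two unit vectors, with the following properties.*

*(1) Each law has affine boundaries and satisfies (A1)–(A4) with*
$$B=2,\quad\Gamma=1,\quad\kappa=\tfrac1{32},\quad\hat P\equiv1,\quad w=(1+o(1))\,d^{-3/\delta},\quad\gamma=w^{1-\delta}.$$

*(2) When the two vectors are drawn uniformly, every dose rule $\hat a$ learned in time polynomial in $d$ satisfies $\Pr\{\hat a(X)\in\mathcal I(X)\}\to0$.*

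*The conclusion of (2) also holds for a family of randomized trials, with $P\equiv1$, that satisfies all these conditions except (A3).*

If (1) holds with $\varepsilon=w/4$, the midpoint of the learned interval lies in $\mathcal I(X)$ with probability at least $3/4$. The two theorems therefore give the following threshold.

**Corollary 4.2.1.** *Assume (H). Fix $B\ge2$, $\Gamma\ge1$, $\kappa\le1/32$ and $c_0$, and let $\gamma=w^\lambda$ with $\lambda>0$ fixed. As $w\to0$, two-sided PDIs are learnable in time polynomial in $(d,1/w,1/\varepsilon)$ if $\lambda>1$, and are not if $\lambda<1$.*

Informally, an interval of width $w$ contributes a signal of order $w$ to a slowly varying test function. A relative error $\gamma$ in the weights can contribute a bias of order $\gamma$ to the same test.

Theorem 4.2 covers every efficient method, including outcome modeling, doubly robust learning, and re-estimation of the propensity score. It also shows that the initial dose rule assumed by Chen et al. (2022) cannot in general be found efficiently.

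### 4.3 Learning Without the Propensity Score

**Theorem 4.3.** *Assume only (A1), (A2) and $c_0\le P\le1/c_0$, with $P$ unknown.*

*(1) For affine boundaries in $\mathbb R^d$, unweighted empirical risk minimization has expected excess risk at most $Cc_0^{-1}\sqrt{d/n}$. It $\varepsilon$-learns the PDI from polynomially many observations.*

*(2) The PDI can be $\varepsilon$-learned in time $(2B/w)^{C/w}(\kappa c_0\varepsilon)^{-C}$.*

*(3) A one-sided PDI, with $f_U\equiv1$, can be $\varepsilon$-learned in time $\{2B/(w\kappa c_0\varepsilon)\}^{C}$.*

By part (1), the laws in Theorem 4.2 are statistically easy. By parts (2) and (3), the computational obstacle requires intervals that are both narrow and two-sided.

## 5 CONCLUSION

Under unimodality, narrow two-sided dose intervals can be learned efficiently when the propensity score is known to a relative accuracy slightly finer than their width. Under (H), slightly coarser knowledge is not enough, and unimodality cannot simply be dropped.

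The results have limitations. The boundaries must belong to the chosen RKHS. Our constant $C_\delta$ is large and exponential in $1/\delta$, so the algorithm establishes tractability and is not yet a practical method. We also leave open whether polynomial time is possible when the ratio of widths is unbounded.

## References

Alman, J., Patel, S., and Servedio, R. A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.

Chen, G., Li, X., and Yu, M. (2022). Policy learning for optimal individualized dose intervals. *AISTATS*.

Chen, G., Zeng, D., and Kosorok, M. R. (2016). Personalized dose finding using outcome weighted learning. *JASA*, 111:1509–1521.

Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

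Diakonikolas, I., Kane, D. M., and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Tsybakov noise. arXiv:2006.06467.

Feng, H., Ning, Y., and Zhao, J. (2019). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.

Golub, G. H. and Welsch, J. H. (1969). Calculation of Gauss quadrature rules. *Math. Comp.*, 23:221–230.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.

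Park, C., Chen, G., and Yu, M. (2023). Personalized two-sided dose interval. arXiv preprint.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16:285–319.

---

# Supplementary Material

## A ANALYSIS OF THE ALGORITHM

**Lemma A.1.** *Suppose every law on $\mathcal Z_0$ has a certificate of degree $k$ and size $G$. Then the algorithm $\varepsilon$-learns the PDI. Apart from computing certificates, its running time is polynomial in $(\bar B,\bar G,1/\varepsilon)$.*

*Proof.* Let $F^*(x)=\Phi(\mathcal I(x))$. A product of $j$ functions, each of norm at most $2B$ for the kernel $K$, has norm at most $(2B)^j$ for $K^j$. Its norm for $K_k$ is no larger (Aronszajn, 1950). There are at most $(k+1)^2$ monomials, so $\|F^*\|\le\bar B$ in the product RKHS.

Put $\tilde g_t=g_t-\bar Ge_t$. We have $\|g_t\|_2\le\bar G$ and $\|\tilde g_t\|_2\le2\bar G$. Hence
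$$\|F_{t+1}-F^*\|^2\le\|F_t-F^*\|^2-2\eta\langle\tilde g_t,F^*(X_t)-y_t\rangle+4\eta^2\bar G^2(k+1).$$
Summing over $t$ gives
$$\frac1n\sum_t\langle\tilde g_t,F^*(X_t)-y_t\rangle\le2\bar B\bar G\sqrt{\frac{k+1}n}\le\frac\varepsilon4. \tag{5}$$

Choose $z'\in\mathcal Z_0$ with $\|\Phi(z')-F^*(X_t)\|_2\le\zeta$. By (4),
$$\langle e_t,y_t-F^*(X_t)\rangle=\langle e_t,y_t-\mu_t\rangle+\langle e_t,\mu_t-\Phi(z')\rangle+\langle e_t,\Phi(z')-F^*(X_t)\rangle\ge\|y_t-\mu_t\|_2-3\zeta.$$
The certificate has $\nu_t$-mean zero, so $\langle g_t,\mu_t\rangle=0$ and $\langle g_t,y_t\rangle\le\bar G\|y_t-\mu_t\|_2$. Therefore
$$\langle\tilde g_t,F^*(X_t)-y_t\rangle\ge\langle g_t,F^*(X_t)\rangle-\varepsilon/4. \tag{6}$$

Given the past and $X_t$, the mean of $\langle g_t,F^*(X_t)\rangle$ is the left side of (3) at $z=\mathcal I(X_t)$ and $\psi=\varphi P/\hat P$. This pair is admissible. Taking expectations in (5) and (6) now gives (1).

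The grid can be chosen of size polynomial in $k/\zeta$. Condition (4) says that the duality gap for minimizing $\frac12\|y_t-\mu\|_2^2$ over the convex hull of $\Phi(\mathcal Z_0)$ is at most $\zeta^2$. The hull has diameter at most $k+1$, so one of the first $O((k+1)^2/\zeta^2)$ Frank–Wolfe iterates satisfies (4) (Jaggi, 2013, Theorem 2). ∎

## B PROOF OF THEOREM 4.1

In this section $\nu$ is a finitely supported law on $\mathcal Z$, and $E$ denotes expectation under $\nu$. All constructions take time polynomial in their degree and in the size of the support.

### B.1 Intervals of Comparable Width

Either a polynomial weight concentrates $\nu$ on intervals that cover a common dose, or $\nu$ can be refuted outright.

**Lemma B.1.** *Let $\gamma\le\kappa w^{1+\delta}/256$. One can compute polynomials of degree at most $k\le C_\delta\Gamma$ and norm at most $(2/w)^{Ck}$, of one of the following two kinds.*

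*(i) A polynomial $Q\ge0$, together with $c\in[0,1]$, such that $EQ=1$ and $E[(c-L)(U-c)Q]\ge3w^2/16$.*

*(ii) Polynomials $p_a$ and $\Pi$ such that $Ep_a=0$, $E\Pi\ge\kappa w^2/16$, and $\int_0^1p_a(z)\psi(a)\,da\ge\Pi(z)$ for every admissible $(z,\psi)$.*

*Proof.* Set $J=\lceil5/\delta\rceil$, $M=\lfloor w^{-1/J}\rfloor+1$, $N=\lceil3\Gamma\,56^J\rceil$ and $k=2N$.

**Step 1: weights from Gauss quadrature.** Start from $h_{-1}=0$, $h_0=1$ and $b_0=0$. Generate orthonormal polynomials in $m$ by
$$b_{i+1}h_{i+1}=(m-E[mh_i^2])\,h_i-b_ih_{i-1},$$
where $b_{i+1}\in[0,1]$ is the $L_2(\nu)$ norm of the right side. Stop at the first $j\ge1$ with $b_j\le w/4$, or at $j=N$. By induction, $\|h_i\|\le(12/w)^i$ for $i<j$.

Let $\mathbf T=(E[mh_ih_{i'}])_{0\le i,i'<j}$. Its eigenvalues lie in $[0,1]$ and are the Gauss quadrature nodes (Golub and Welsch, 1969). For a unit vector $v$, put $Q=(\sum_{i<j}v_ih_i)^2$. Orthonormality and the recurrence give
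$$EQ=1,\qquad E[mQ]=v^\top\mathbf Tv,\qquad E[(m-c)^2Q]=\|(\mathbf T-c)v\|_2^2+b_j^2v_{j-1}^2. \tag{7}$$

Since $(c-L)(U-c)=W^2/4-(m-c)^2$, alternative (i) holds whenever $E[(m-c)^2Q]\le w^2/16$. If $b_j\le w/4$, any eigenpair $(c,v)$ achieves this.

Otherwise $j=N$. For two eigenvalues $t,t'$, the span of their eigenvectors contains a unit vector whose last coordinate is zero. By (7), the corresponding weight $Q_{t,t'}$ satisfies
$$E[q(m)Q_{t,t'}]\ \text{ lies between }q(t)\text{ and }q(t')\qquad\text{for every quadratic }q. \tag{8}$$
If $|t-t'|\le w/2$, then (i) holds with $c=(t+t')/2$. We may therefore assume that all gaps between the $N$ eigenvalues exceed $w/2$.

**Step 2: six nodes on a common scale.** For $0\le i\le J$, partition $[0,\infty)$ into half-open cells of length $\Gamma wM^i$. Call a cell occupied if it contains an eigenvalue.

A level-0 cell contains at most $3\Gamma$ eigenvalues, so at least $56^J$ such cells are occupied. At level $J$ only one cell is occupied. Hence, for some $r\ge\Gamma w$, a cell of length $Mr$ has at least 56 occupied subcells of length $r$. Choosing an eigenvalue from every eleventh occupied subcell gives
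$$t_1<\dots<t_6,\qquad t_{i+1}-t_i\ge10r,\qquad t_6-t_1\le Mr.$$
Note that $W\le r$ on $\mathcal Z$. Define
$$Q_0=Q_{t_3,t_4},\qquad Q_-=Q_{t_1,t_2},\qquad Q_+=(1-1/M)\,Q_{t_5,t_6}+Q_0/M.$$
All three weights have mean one. By (8), $E[mQ_-]\le t_2$ and $E[mQ_+]\ge t_5-r$.

**Step 3: the test function.** Let $\Omega=[t_3-3r,t_4+3r]\subset(0,1)$. Let $\rho$ equal one on $[t_3-2r,t_4+2r]$, vanish outside $\Omega$, and interpolate linearly in between. Let $\tau$ equal zero up to $t_3$, equal one from $t_4$ on, and interpolate linearly in between.

The point $\ell_a=L+\tau(a)W$ moves from the left endpoint of $z$ to its right endpoint as $a$ increases. Put
$$D_\pm(a)=\pm E[(\ell_a-a)Q_\pm].$$
We have $|\ell_a-m|\le r/2$ and $0\le\tau'W\le1/10$. Thus, on $\Omega$,
$$5r\le D_\pm\le1,\qquad|D_\pm'|\le1.$$
Define, with value zero outside $\Omega$,
$$\Lambda_\pm(a)=\frac{\rho(a)(\ell_a-a)\,Q_\pm}{D_\pm(a)},\qquad p_a=-\Lambda_+'(a)-\Lambda_-'(a).$$
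Primes denote derivatives in $a$, and we set $p_a=0$ at the finitely many kinks. Since $E\Lambda_\pm=\pm\rho$, we have $Ep_a=0$. Differentiation gives
$$-\Lambda_\pm'=-\frac{\rho'(\ell_a-a)Q_\pm}{D_\pm}+\frac{\rho\,Q_\pm}{D_\pm}\Big\{1-\tau'W+\frac{(\ell_a-a)D_\pm'}{D_\pm}\Big\}. \tag{9}$$

**Step 4: the signal.** Fix $z$, and let $\varphi$ satisfy (A2) and (A3) for $z$.

On $[0,L)$ the function $-\varphi$ is nonnegative and nonincreasing. Each level set $\{-\varphi>u\}$ there is an interval from $0$ to some $a_u\le L$. Also $\Lambda_\pm(0)=0$ and $\Lambda_\pm\ge0$ on $[0,L]$. Therefore
$$\int_0^L(-\Lambda_\pm')\,\varphi\,da=\int_0^1\Lambda_\pm(a_u)\,du\ge0.$$
The integral over $(U,1]$ is nonnegative by the same argument, using $\Lambda_\pm(1)=0$ and $\Lambda_\pm\le0$ on $[U,1]$.

Now let $a\in[L,U]$. Where $\rho'>0$ we have $\ell_a=L\le a$, and where $\rho'<0$ we have $\ell_a=U\ge a$. The first term of (9) is thus nonnegative. The expression in braces is at least $1-\frac1{10}-\frac15\ge\frac12$. Hence $p_a\ge0$ on $[L,U]$.

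If $m\in[t_3-r,t_4+r]$, then $\rho=1$ on $[L,U]$, so $p_a\ge Q_0/(2M)$ there. By (A2), $\int_L^U\varphi\ge\kappa w/4$. The quadratic
$$q(m)=\frac{(m-t_3+r)(t_4+r-m)}{(Mr)^2}$$
lies below the indicator of $[t_3-r,t_4+r]$. Consequently, for every $z\in\mathcal Z$,
$$\int_0^1p_a\varphi\,da\ge\frac{\kappa w}{8M}\,q(m)\,Q_0. \tag{10}$$
Since $q(t_3)=q(t_4)\ge8/M^2$, property (8) shows that the right side has mean at least $\kappa w/M^3$.

**Step 5: the propensity error.** Let $V=|m-t_3|/(Mr)$. The set $\Omega$ has length at most $Mr$, and $|\ell_a-a|\le Mr(1+V)$ on it. From (9),
$$|\Lambda_\pm'|\le Q_\pm\Big\{\frac1{5r}+\frac{|\ell_a-a|}{4r^2}\Big\},\qquad\text{so}\qquad\int_0^1|\Lambda'_\pm|\,da\le M^2(1+V^2)\,Q_\pm.$$
For admissible $\psi$ we have $|\psi-\varphi|\le\gamma$. Together with (10), this gives $\int p_a\psi\ge\Pi$ for the polynomial
$$\Pi=\frac{\kappa w}{8M}\,q\,Q_0-\gamma M^2(1+V^2)(Q_++Q_-).$$

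By (8), $E[(1+V^2)Q_\pm]\le2$. Since $M\le2w^{-1/J}$, we have $M^5\le32w^{-\delta}$ and $M^3\le8/w$. The first bound gives $\gamma\le\kappa w/(8M^5)$. Hence
$$E\Pi\ge\frac{\kappa w}{M^3}-4\gamma M^2\ge\frac{\kappa w}{2M^3}\ge\frac{\kappa w^2}{16}.$$

Every weight has degree at most $2N-2$ and norm at most $N(12/w)^{2N}$. The remaining factors have degree at most two and norm polynomial in $2/w$. This proves the stated bounds. ∎

### B.2 Intervals of Arbitrary Width

**Lemma B.2.** *Lemma B.1 also holds with $k\le C_\delta\log(2\Gamma)\log(2/(\kappa w))$ and the following weaker constants. In (i), $Q\ge0$ on $\mathcal Z$, $EQ\le2$ and $E[(c-L)(U-c)Q]\ge w^2/8$. In (ii), $E\Pi\ge\kappa w^2/32$.*

*Proof.* Let $G_0=(2/w)^{C_\delta}$ bound the norms in Lemma B.1 for width ratio 8 and any minimum width $w'\ge w$. Let $j$ be the smallest integer with
$$\theta:=2^{-j}G_0\le\kappa w^2/600.$$

The numbers $w_i=(EW^{(i+1)j}/EW^{ij})^{1/j}$ lie in $[w,\Gamma w]$. Hence $w_i\le2w_{i-1}$ for some $1\le i\le\lceil\log_2\Gamma\rceil+1$. Put $\bar w=w_{i-1}$ and define the polynomials
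$$T=\frac{W^{ij}}{EW^{ij}},\qquad T_1=T\Big\{\Big(\frac W{4\bar w}\Big)^j+\Big(\frac{\bar w}{2W}\Big)^j\Big\}.$$
Then $ET=1$ and $ET_1\le2^{1-j}$. Moreover, $T_1\ge T$ outside the band $\bar w/2\le W\le4\bar w$.

Let $\nu'$ be the law $T\,d\nu$ conditioned on this band. The discarded mass is at most $2^{1-j}$, so
$$|E[Tp]-E_{\nu'}p|\le4\theta\qquad\text{whenever }|p|\le G_0\text{ on }\mathcal Z. \tag{11}$$
Apply Lemma B.1 to $\nu'$, with minimum width $w'=\max(w,\bar w/2)$ and ratio 8. Admissible pairs in the band remain admissible, because increasing $w$ weakens (A2).

In case (i), replace $Q$ by $TQ$. The required bounds follow from (11).

In case (ii), set
$$\tilde p_a=Tp_a-E[Tp_a],\qquad\tilde\Pi=T\Pi-3G_0T_1-8\theta.$$
In the band, $\int p_a\psi\ge\Pi$. Outside it, $\int p_a\psi\ge\Pi-3G_0$, because $|\psi|\le2$. By (11), $|E[Tp_a]|\le4\theta$. Thus $\int\tilde p_a\psi\ge\tilde\Pi$ for every admissible pair. Finally, $E\tilde p_a=0$ and
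$$E\tilde\Pi\ge\kappa w^2/16-4\theta-6\theta-8\theta\ge\kappa w^2/32.$$

The degree increases by at most $(i+1)j$, and $\|T\|,\|T_1\|\le2w^{-(i+1)j}$. ∎

### B.3 Completion of the Proof

We may assume $\varepsilon<w/8$, since decreasing $\varepsilon$ to this level changes only the constant $C$. Use whichever of the two lemmas has the smaller degree, with the constants of Lemma B.2.

In case (ii), take $p_*=E\Pi-\Pi$ and any $\hat z$. The left side of (3) is at least $E\Pi$. Multiplying all polynomials by $32/(\kappa w^2)$ gives a certificate.

In case (i), put $\tilde Q=Q+w^2/16$ and consider the concave quadratic
$$a\mapsto E[(a-L)(U-a)\tilde Q].$$
It is nonpositive at $0$ and $1$, and it is at least $w^2/16$ at $c$. Its leading coefficient has magnitude at most 4. It therefore has roots $0\le l<u\le1$ with $u-l\ge w/4$.

Set $\hat z=[l,u]$, $p_*=0$, $g=\kappa\varepsilon^3w^2/64$ and $\sigma=g\varepsilon/(8\|\tilde Q\|)$. Note that $\sigma\le\varepsilon/2$. With $\Omega_l=[l,l+\sigma]$ and $\Omega_u=[u-\sigma,u]$, define
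$$p_a=\frac1{g\sigma}\sum_{e\in\{l,u\}}I(a\in\Omega_e)\,(e-L)(U-e)\,\tilde Q.$$
These polynomials have mean zero. Let $d_e$ be the distance from $e$ to $\{L,U\}$, and consider the contribution of $e$ to $\int p_a\psi$.

- If $d_e\le\sigma$, it is at least $-2\sigma\|\tilde Q\|/g=-\varepsilon/4$.
- If $d_e>\sigma$, it is nonnegative, because $\psi$ has the sign of $(e-L)(U-e)$ on $\Omega_e$.
- If $d_e>\varepsilon$, it is at least one. Indeed $|\psi|\ge\kappa\varepsilon/4$ on $\Omega_e$, while $|(e-L)(U-e)|\ge\varepsilon^2$ and $\tilde Q\ge w^2/16$.

Both $u-l$ and $U-L$ exceed $2\varepsilon$. Hence $d_l,d_u\le\varepsilon$ forces $|z-\hat z|\le\varepsilon$. This proves (3).

In either case the certificate has degree at most $k+2$ and size at most $(2/w)^{Ck}(\kappa\varepsilon)^{-C}$. Lemma A.1 gives Theorem 4.1. ∎

## C PROOF OF THEOREM 4.2

We remove the low frequencies from a narrow response peak. Under (H), what remains cannot be detected efficiently, but it has small ripples and is not unimodal. We then show that a small, hidden dependence of the dose on the covariates produces these ripples from a unimodal response.

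### C.1 Construction

Let $Y$ be binary and $S=\alpha=1/2$. Set
$$s=d^{-3/\delta},\qquad\xi_0=4d^2,\qquad\vartheta=2\xi_0s=8s^{1-\delta}/d.$$
Throughout, $d$ is large. Write $|u|_{\mathbb T}$ for the distance from $u$ to the integers. The periodic triangle has the expansion
$$b(u)=(1-|u|_{\mathbb T}/s)_+=\sum_{\xi\in\mathbb Z}b_\xi\cos(2\pi\xi u),\qquad b_\xi=s\Big(\frac{\sin\pi\xi s}{\pi\xi s}\Big)^2,\qquad\sum_\xi b_\xi=1.$$

Let $g$ be the part of this sum with $|\xi|\ge\xi_0$. Then $|g-b|\le\vartheta$ and $|(g-b)'|\le\pi\vartheta^2/s$. Thus $g$ is even and $g'\le-1/(2s)$ on $(0,s)$. It equals $1/2$ at a unique point $w/2\in(0,s)$, and $|w-s|\le2\vartheta s$.

Define
$$g_0(u)=g(\min\{|u|_{\mathbb T},s\}),\qquad r=\frac{g-1/2}{g_0-1/2},\qquad\bar r=\int_0^1r,\qquad h=2\Big(\frac r{\bar r}-1\Big),$$
where $r=1$ for $|u|_{\mathbb T}\le s$. Uniformly, $r=1+O(\vartheta)$ and $h=O(\vartheta)$. The function $h$ has period one and integral zero.

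Let $X=(X_1,X_2)$ consist of two independent uniform points on the unit sphere of $\mathbb R^d$. For unit vectors $v,v'$, put
$$m(x)=\tfrac12+\tfrac14\langle v,x_1\rangle,\qquad V(x)=\operatorname{sign}\sin\big(2\pi\xi_0\langle v',x_2\rangle/4\big).$$
By symmetry, $V$ is a fair sign. Define the law $\mathbb P_{v,v'}$ by
$$P(a|x)=1+V\,h(a-m),\qquad\varphi(a,x)=\Big(1+\frac V2\Big)\frac{\bar r}4\Big\{g_0(a-m)-\frac12\Big\}. \tag{12}$$
This is a valid law, since $P(\cdot|x)$ is a density and $|\varphi|<1/2$.

We check the four conditions. Because $|a-m|\le3/4$, the response is unimodal and $\mathcal I(x)=[m-w/2,m+w/2]$, which gives (A3). Condition (A1) holds with $K(x,x')=(1+\langle x,x'\rangle)/3$ and $B=2$. The bounds on $g'$ and $g(s)$ give $|g_0(a-m)-1/2|\ge\Delta/3$, so (A2) holds with $\kappa=1/32$. Finally, $|P-1|=O(\vartheta)\le w^{1-\delta}$, which is (A4). This proves part (1).

Suppose now that $V$ in (12) is replaced by an unobserved fair sign independent of $X$. We have $E_V(1+Vh)=1$ and $E_V[(1+Vh)(1+V/2)]=r/\bar r$. The observed law, which we call $\mathbb Q_v$, therefore has $A$ uniform and independent of $X$, with
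$$\Pr(Y=1\mid a,x)=\tfrac38+\tfrac14\,g(a-m(x)). \tag{13}$$
This is a randomized trial with the same intervals, and it satisfies (A1), (A2) and (A4). Let $\mathbb Q_0$ have the same law of $(X,A)$, with $Y$ an independent Bernoulli$(3/8)$ variable.

### C.2 Samples at a Prescribed Frequency

**Lemma C.1.** *Fix $c\ge3$ and let $\beta=d^{-2c-2}$. Given an integer $\xi\in[\xi_0,d^c]$ and a stream of samples, one can produce in polynomial time a pair $(X',\omega)$ with $X'$ uniform on the sphere. Apart from a failure event of probability $O(e^{-d})$, the following hold.*

*(1) For planted samples with vector $v$, $\ |\omega-\xi\langle v,X'\rangle/4|_{\mathbb T}\le d^{-c}$.*

*(2) For null samples, $\omega$ is uniform modulo one and independent of $X'$.*

*Proof.* The variable $\varrho=2\sqrt d\,\|Z\|_2$ has the law of $\sqrt{2d/\pi}\,\chi_d$ and is independent of $X'=Z/\|Z\|_2$. Put $\varrho_0=d\sqrt{2/\pi}$. The $\chi_d$ density is bounded below by a positive constant on $[\sqrt d-1,\sqrt d+1]$. Hence $\varrho$ has density at least $1/(C\sqrt d)$ on $[\varrho_0-2,\varrho_0+1]$.

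Let $j=\lceil\xi/(4\varrho_0)\rceil$. Then $j\ge\varrho_0$, so $\xi/(4j)\in[\varrho_0-1,\varrho_0]$. Draw samples until $|\varrho-\xi/(4j)|\le\beta$. Except with probability $e^{-d}$, this takes $O(d^{3/2}/\beta)$ draws. Return $X'$ and $\omega=jy\bmod1$.

In the planted case the error is at most $j(\beta+|e|)$, which is at most $d^{-c}$ when $|e|\le d\beta$. In the null case, a nonzero integer multiple of a uniform variable is uniform modulo one. ∎

### C.3 The Reduction

Fix a learner with a polynomial time bound, and enforce that bound on all inputs. Each test below simulates a polynomial number of patients that does not depend on $c$. We take $c$ large enough that the total simulation error vanishes.

**Step 1: the learner fails under $\mathbb Q_v$.** We convert a stream of samples into patients. Draw $A$ and $X_2$ uniformly, and draw $\xi$ with probability $b_\xi$.

- If $|\xi|\notin[\xi_0,d^c]$, draw $X_1$ uniformly and draw $Y$ as Bernoulli$(3/8)$.
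- Otherwise, obtain $(X_1,\omega)$ from Lemma C.1 at frequency $|\xi|$, and draw $Y$ with success probability
$$\tfrac38+\tfrac14\cos\big(2\pi\{|\xi|(A-\tfrac12)-\omega\}\big).$$

Since $\sum_{|\xi|>d^c}b_\xi\le d^{-c}/s$, planted samples yield a patient within total variation $O(d^{-c}/s)$ of $\mathbb Q_v$. Null samples yield $\mathbb Q_0$, up to $O(e^{-d})$.

Run the learner on these patients, and consider
$$T(\hat a)=E\big[(Y-\tfrac38)\,I\{|A-\hat a(X)|\le2s\}\ \big|\ \hat a\big].$$
Under $\mathbb Q_0$ this is zero. Under $\mathbb Q_v$, if $\hat a(x)\in\mathcal I(x)$, the window around $\hat a(x)$ contains the whole triangle $b(\cdot-m(x))$, whose area is $s$. Since $b\ge0$ and $g\ge b-\vartheta$, equation (13) gives
$$T(\hat a)\ge\frac s4\Big(\Pr\{\hat a(X)\in\mathcal I(X)\mid\hat a,v\}-4\vartheta\Big).$$

From $\lceil d/s^2\rceil$ fresh patients, $T(\hat a)$ can be estimated with error $o_p(s)$. Suppose $\Pr\{\hat a(X)\in\mathcal I(X)\}\ge c_1>0$ for infinitely many $d$. For those $d$, the conditional probability above is at least $c_1/2$ with probability at least $c_1/2$. The test that accepts when the estimate exceeds $c_1s/32$ then has advantage at least $c_1/2-o(1)$. This contradicts (H) and proves the claim about randomized trials.

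**Step 2: the learner fails under $\mathbb P_{v,v'}$.** This time the test draws $v$ itself and regards the hidden vector of the stream as $v'$. For each patient, it obtains $(X_2,\omega)$ from Lemma C.1 at frequency $\xi_0$ and sets $V=\operatorname{sign}\sin(2\pi\omega)$. It draws $X_1$ uniformly and $(A,Y)$ from (12). The functions in (12) are explicit, so this can be done in polynomial time to any inverse-polynomial accuracy.

For planted samples, outside the failure event, $V$ can be wrong only if $\xi_0\langle v',X_2\rangle/4$ is within $d^{-c}$ of a multiple of $1/2$. The density of $\langle v',X_2\rangle$ is at most $\sqrt d$, so this has probability $O(d^{1/2-c})$. Up to vanishing total error, planted samples thus yield $\mathbb P_{v,v'}$ and null samples yield $\mathbb Q_v$.

The test knows $v$, so it can check whether $\hat a(X)\in\mathcal I(X)$ for a fresh patient. By (H), the probabilities of this event under the two laws differ by $o(1)$. By Step 1, both tend to zero. This proves part (2). ∎

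## D PROOF OF THEOREM 4.3

**Part (1).** Maximize
$$\sum_i\{I(Y_i>S)-\alpha\}\,I\{l(X_i)\le A_i\le u(X_i)\}$$
over affine functions $l,u$, and clip the resulting endpoints to $[0,1]$. The population objective at $\hat{\mathcal I}$ falls short of its value at $\mathcal I$ by
$$E_X\int_{\hat{\mathcal I}\triangle\mathcal I}|\varphi(a,X)|\,P(a|X)\,da,$$
which is at least $c_0$ times (2). Intersections of two halfspaces have VC dimension $O(d)$, so the expected uniform deviation of the averaged objective is $O(\sqrt{d/n})$. This gives the risk bound.

An endpoint error above $\varepsilon$ implies that $\hat{\mathcal I}\triangle\mathcal I$ has length at least $t=\min(\varepsilon,w)$. A part of this set of length at least $t/2$ lies at distance at least $t/8$ from both true endpoints. By (A2), the integral in (2) is then at least $\kappa t^2/16$. Markov's inequality gives (1) for polynomially large $n$.

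**Part (2).** Run the algorithm with the constant $1/c_0$ in place of $\hat P$. Then $\psi=c_0P\varphi$ is bounded by one and satisfies (A2) with constant $\kappa c_0^2$. Take these functions as the admissible ones. The proof of Lemma A.1 is unchanged.

Carry out Step 1 of Lemma B.1 with $N=\lceil2/w\rceil+1$. Any $N$ points of $[0,1]$ include two within distance $w/2$, so alternative (i) always occurs. The treatment of case (i) in Section B.3 uses only the bound on $|\psi|$ and (A2). It therefore gives a certificate of degree $O(1/w)$, and Lemma A.1 applies.

**Part (3).** Use the same constant weight, restrict $\mathcal Z$ to intervals $[L,1]$, and assume $\varepsilon\le w$. Put
$$l=E_\nu L,\qquad\hat z=[l,1],\qquad g=\kappa c_0^2\varepsilon^2/2,\qquad\sigma=g\varepsilon/2,$$
$$p_*=0,\qquad p_a=\frac{I(l\le a\le l+\sigma)\,(l-L)}{g\sigma}.$$
These polynomials have mean zero. The integral $\int p_a\psi$ is at least $-\varepsilon/2$ if $|l-L|\le\sigma$, and it is nonnegative otherwise. If $|l-L|>\varepsilon$, then $\Delta\ge\varepsilon/2$ on $[l,l+\sigma]$, because $l\le1-w$ and $\sigma\le\varepsilon/2$. In that case the integral is at least one. This is a certificate of degree one, and Lemma A.1 completes the proof. ∎
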